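\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\hx}{\widehat{\mathbf{x}}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\lcs}{\ell_{\mathrm{CS}}}

\title{Exact and Size-Optimal Reformulations of the Wasserstein Distributionally Robust Multiclass SVM for Linear and Partially Linear Classifiers}
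\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Crammer--Singer (CS) multiclass support vector machine (SVM) under Wasserstein ambiguity in both the features and the labels. Ibrahim, Rozas and Gebraeel reformulated this model as a convex program for linear scores, unrestricted features and the type-1 distance. We extend their theorem to partially linear scores, which add to a linear map an arbitrary continuous correction of amplitude at most $\rho$. Although this hypothesis class is infinite-dimensional, we obtain an exact convex program of polynomial size, together with an explicit classifier, for every finite Wasserstein order and every closed convex support. We then determine how small an exact reformulation can be. Take $N$ samples, $4\le C\le N$ classes, between $N^\delta$ and $N$ features, and the type-1 distance with the $\ell_1$ cost. The smallest linear program for the worst-case risk has, in the worst case, $\Theta(NC)$ inequalities in the original setting, where the earlier program has $\Theta(NC^2)$. The optimal size becomes $\Theta(NC^2)$ for bounded features and $\Theta(N^2C)$ for partially linear scores. These lower bounds are unconditional. Finally, we show that for every $\rho>0$ the problem becomes NP-hard if the CS loss is replaced by the multinomial logistic or the Weston--Watkins loss.
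\end{abstract}

\section{Introduction}
Medical and industrial diagnosis both require assigning a feature vector $\x\in\X\subseteq\R^P$ to one of $C$ classes. In these applications the measurements are noisy, some recorded labels are wrong, and the number $N$ of samples is often small. A classifier that minimizes the empirical risk can then perform much worse on new data than on its training set.

Distributionally robust optimization (DRO) responds by minimizing the largest risk over a set of distributions near the empirical one. When this set is a Wasserstein ball, duality turns the worst-case risk into one maximization over the sample space for each training point \cite{esfahani,blanchet,gao}. Whether the result is useful depends on two things: whether these maximizations can be carried out exactly, and how large the resulting program is.

Ibrahim, Rozas and Gebraeel \cite{ibrahim} introduced the Wasserstein distributionally robust multiclass SVM (WDR-MSVM), which uses the Crammer--Singer (CS) loss \cite{cs} and allows both features and labels to be perturbed. Their main theorem is an exact convex reformulation for linear scores $\M\x$, support $\X=\R^P$ and the type-1 distance. As a linear program (LP), it has on the order of $(N+P)C^2$ inequalities. For nonlinear scores they obtain an upper bound, and they name scalability and bounded or mixed features as directions for further work.

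In this paper, we strengthen their theorem in both scope and size. We allow scores $\M\x+\g(\x)$, where $\M$ and a continuous function $\g$ of amplitude at most $\rho$ are learned together. Setting $\rho=0$ gives the linear model. For $\rho>0$ the decision variable is a function, and the inner maximizations are nonconcave. We make the following contributions:
\begin{enumerate}[i.]
\item We derive an exact finite convex reformulation for every $\rho$, every finite Wasserstein order and every closed support (Thm.~\ref{thm:main}). It contains \cite[Thm.~1]{ibrahim} as a special case. There are two steps:
\begin{enumerate}[1.]
\item We characterize the loss budgets that a bounded correction of a score vector can meet. Each condition involves at most two budgets, whatever the number of classes.
\item We use this to eliminate $\g$. On a convex support only concave maximizations remain, and each involves at most two samples.
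\end{enumerate}
\item For the type-1 distance with the $\ell_1$ cost, we find the optimal size of an exact LP up to constant factors (Thm.~\ref{thm:size}). When $4\le C\le N$ and $N^\delta\le P\le N$, it is $\Theta(NC)$ in the setting of \cite{ibrahim}, a factor of $C$ below their program. It is $\Theta(NC^2)$ with bounded features, and $\Theta(N^2C)$ for $0<\rho<\infty$.
\item We show that tractability for $\rho>0$ depends on the loss. The same model is NP-hard for a family of convex losses that includes the multinomial logistic and Weston--Watkins losses (Thm.~\ref{thm:hard}).
\end{enumerate}
Appendix A contains the proofs.

\section{Related Work}
Earlier exact reformulations fall into two groups. The first concerns linear classifiers. Binary models with feature and label perturbations are treated in \cite{logistic,regularization}, and mixed features are added in \cite{belbasi}. The multiclass program of \cite{ibrahim} is the closest result to ours, and it is also the basis of the recent federated method in \cite{hernandez}. For linear scores, convex supports and higher orders can be handled by the general theory of piecewise concave losses \cite{esfahani,kuhn}, so we do not claim tractability in those cases as new. Applied directly to a box, that theory gives an LP with $O(NC^2P)$ inequalities. For nonlinear scores, \cite{regularization,ibrahim} move the ambiguity set into a reproducing kernel Hilbert space (RKHS). This is conservative, because mass may then be sent to points that correspond to no feature vector.

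The second group places no restriction on the classifier. Zhu et al.\ \cite{zhu} obtain a finite program by confining the adversary to the training points. Garc\'ia Trillos, Jacobs and Kim \cite{mot} express adversarial classification under the 0--1 loss as optimal transport with $C$ marginals, and \cite{generalloss} extends the dual formulation to convex losses. These formulations couple up to $C$ samples in one constraint, and truncating them gives lower bounds on the risk \cite{truncation}. Like those works, we recover a classifier from $c$-transforms of dual variables. Nowak-Vila, Rudi and Bach \cite{nowak} show that the Bayes risk of the max-margin loss is described by constraints on pairs of labels. The endpoint $\rho=\infty$ of our theorem is therefore close to what one gets by combining \cite{generalloss} with \cite{nowak}. Our concern is finite $\rho$, where the scores at different points are tied together by the unknown matrix $\M$.

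Our lower bounds on size use the covering method of Yannakakis \cite{yannakakis}, the unique disjointness matrix as employed by Fiorini et al.\ \cite{fiorini}, and a counting lemma of Kaibel and Weltge \cite{kaibel}. What we add are training sets that realize this matrix in the worst-case risk. We are not aware of earlier size lower bounds for the WDR-MSVM. Our hardness proof is inspired by the NP-hardness of Wasserstein barycenters \cite{altschuler}, but it is a direct reduction.

\section{Problem Setup and Preliminaries}
\textbf{Multiclass Classification:} Let $C\ge3$, let $\X\subseteq\R^P$ be closed, and put $\Xi=\X\times[C]$. The training samples are $(\hx_n,\hy_n)\in\Xi$ for $n\in[N]$, and $\widehat{\mathbb P}_N$ is their empirical distribution. A score function $\f\colon\X\to\R^C$ predicts a class with the largest score. We write $t_+=\max\{t,0\}$ and $\osc(\z)=\max_c z_c-\min_c z_c$.

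\begin{definition}[\cite{cs}]
The CS loss of a score vector $\z\in\R^C$ at the label $i$ is
\[
\lcs(\z,i)\coloneqq\Big(1+\max_{j\ne i}z_j-z_i\Big)_+ .
\]
\end{definition}

\begin{definition}
For $\rho\in[0,\infty]$, let $\mathcal G_\rho$ be the set of continuous $\g\colon\X\to\R^C$ with $\osc(\g(\x))\le\rho$ for all $\x\in\X$. A \emph{partially linear} score function has the form $\M\x+\g(\x)$ with $\M\in\R^{C\times P}$ and $\g\in\mathcal G_\rho$.
\end{definition}

Thus the correction can overrule the linear part only where the linear margin is at most $\rho$. Since adding a constant to all scores leaves the loss unchanged, $\rho=0$ is the linear model. The next lemma gives the property of the CS loss on which our reformulation rests.

\begin{lemma}\label{lem:loss}
Let $\z,\mathbf u\in\R^C$ and $\rho\in[0,\infty]$. There is an $\f\in\R^C$ with $\osc(\f-\z)\le\rho$ and $\lcs(\f,i)\le u_i$ for all $i$ if and only if the following hold for all distinct $i,j,k\in[C]$:
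\begin{enumerate}[i.]
\item $u_i\ge0$,
\item $u_i+u_k\ge2$,
\item $u_i\ge1-\rho+z_j-z_i$,
\item $u_i+u_k\ge2-\rho+z_j-z_i$.
\end{enumerate}
In that case one may take $\f=F(\z,\mathbf u)$, where
\begin{equation}\label{eq:F}
F_i(\z,\mathbf u)\coloneqq\max\Big\{z_i,\ \max_{j\ne i}\,(z_j+1-u_i),\ \max_{j,k\ne i,\ j\ne k}(z_j+2-u_i-u_k)\Big\}.
\end{equation}
\end{lemma}

\subsection{Wasserstein Distributionally Robust Optimization}
Fix a norm $\|\cdot\|$ on $\R^P$ with dual norm $\|\cdot\|_*$, a label cost $\kappa\in(0,\infty)$, an order $q\in[1,\infty)$ and a radius $\varepsilon>0$. As in \cite{logistic,ibrahim}, the distance on $\Xi$ is
\[
d\big((\x,y),(\x',y')\big)\coloneqq\|\x-\x'\|+\kappa\ind{y\ne y'} .
\]

\begin{definition}
The ambiguity set $\mathcal A_{\varepsilon,q}(\Xi)$ consists of the distributions $\mathbb Q$ on $\Xi$ that have a coupling $\pi$ with $\widehat{\mathbb P}_N$ satisfying $\int d^q\,\mathrm d\pi\le\varepsilon^q$.
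\end{definition}

Write $c_n(\x,i)\coloneqq d((\x,i),(\hx_n,\hy_n))^q$. We use strong duality in the following form \cite[Thm.~1]{blanchet}; see also \cite{gao}. For every continuous $\psi\colon\Xi\to[0,\infty)$,
\begin{equation}\label{eq:duality}
\sup_{\mathbb Q\in\mathcal A_{\varepsilon,q}(\Xi)}\mathbb E^{\mathbb Q}[\psi]
=\inf_{\lambda\ge0}\ \lambda\varepsilon^q+\frac1N\sum_{n=1}^N\sup_{(\x,i)\in\Xi}\{\psi(\x,i)-\lambda c_n(\x,i)\}.
\end{equation}
Our training problem is $\inf_{\M}R_\rho(\M)$, where
\begin{equation}\label{eq:risk}
R_\rho(\M)\coloneqq\inf_{\g\in\mathcal G_\rho}\ \sup_{\mathbb Q\in\mathcal A_{\varepsilon,q}(\Xi)}\mathbb E^{\mathbb Q}\big[\lcs(\M\x+\g(\x),y)\big].
\end{equation}

\section{Wasserstein Distributionally Robust Partially Linear Multiclass SVM}
\textbf{Partially Linear WDR-MSVM:} Let $\w_{ij}\coloneqq(\M_{j\cdot}-\M_{i\cdot})^{\mathsf T}$, and define
\begin{align*}
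D_{nm}&\coloneqq\inf\{c_n(\x,i)+c_m(\x,k):\x\in\X,\ i\ne k\},\\
\Phi_n^i(\w,\lambda)&\coloneqq\sup_{\x\in\X}\{\w^{\mathsf T}\x-\lambda c_n(\x,i)\},\\
\Phi_{nm}^{ik}(\w,\lambda)&\coloneqq\sup_{\x\in\X}\{\w^{\mathsf T}\x-\lambda c_n(\x,i)-\lambda c_m(\x,k)\}.
\end{align*}
The constant $D_{nm}$ is the cost of bringing two samples to the same point with different labels. The functions $\Phi$ are suprema of linear functions of $(\w,\lambda)$, so they are closed and convex.

\begin{theorem}\label{thm:main}
For every $\rho\in[0,\infty]$, every $q\in[1,\infty)$ and every closed $\X$, the value $\inf_\M R_\rho(\M)$ equals that of the convex program
\begin{subequations}\label{eq:prog}
\begin{align}
\inf_{\M,\lambda,\s}\quad&\lambda\varepsilon^q+\frac1N\sum_{n=1}^Ns_n\notag\\
\mathrm{s.t.}\quad&\lambda\ge0,\quad s_n\ge0,\label{eq:a}\\
&2-\lambda D_{nm}\le s_n+s_m,\label{eq:b}\\
&1-\rho+\Phi_n^i(\w_{ij},\lambda)\le s_n,\label{eq:c}\\
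&2-\rho+\Phi_{nm}^{ik}(\w_{ij},\lambda)\le s_n+s_m.\label{eq:d}
\end{align}
\end{subequations}
Here $n,m$ range over $[N]$ and may be equal, $i,j,k$ range over distinct classes, and \eqref{eq:c}--\eqref{eq:d} are omitted if $\rho=\infty$. Moreover:
\begin{enumerate}[i.]
\item For each fixed $\M$, the minimum over $(\lambda,\s)$ is attained and equals $R_\rho(\M)$.
\item For each feasible $(\M,\lambda,\s)$, the score function
\begin{equation}\label{eq:classifier}
\f(\x)=F(\M\x,\mathbf u(\x)),\qquad u_i(\x)\coloneqq\min_{n\in[N]}\{s_n+\lambda c_n(\x,i)\},
\end{equation}
differs from $\M\x$ by an element of $\mathcal G_\rho$, and its worst-case risk is at most the objective value.
\item If $\rho=0$, then \eqref{eq:b} and \eqref{eq:d} are redundant.
\end{enumerate}
\end{theorem}

For each $(n,m,i,j)$, only one $k$ is needed in \eqref{eq:d}. It is $k=\hy_m$ if $\hy_m\notin\{i,j\}$, and any $k\notin\{i,j\}$ otherwise. Hence the program has $O(N^2C^2)$ constraints. On a convex support, a standard conjugacy computation makes each of them explicit. Let $\sigma_\X$ be the support function of $\X$. For $\tau,\lambda\ge0$ put $\gamma_q(\tau,\lambda)\coloneqq\sup_{t\ge0}\{\tau t-\lambda t^q\}$. Then $\gamma_1$ is $0$ for $\tau\le\lambda$ and $+\infty$ otherwise. For $q>1$, $\gamma_q$ is the closure of $(q-1)\lambda(\tau/(q\lambda))^{q/(q-1)}$, whose epigraph is described by a power cone.

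\begin{proposition}\label{prop:conic}
Let $\X$ be closed and convex, and let $\delta_{nm}=\|\hx_n-\hx_m\|$. Then
\[
D_{nm}=\min_{0\le t\le\delta_{nm}}\ (t+\kappa\ind{\hy_n=\hy_m})^q+(\delta_{nm}-t)^q .
\]
For $\lambda\ge0$, set $\Gamma_n^i(\mathbf a,\tau,\lambda)\coloneqq\mathbf a^{\mathsf T}\hx_n+\gamma_q(\tau,\lambda)-\tau\kappa\ind{i\ne\hy_n}$. Then
\begin{align*}
\Phi_n^i(\w,\lambda)&=\min_{\|\mathbf a\|_*\le\tau}\ \sigma_\X(\w-\mathbf a)+\Gamma_n^i(\mathbf a,\tau,\lambda),\\
\Phi_{nm}^{ik}(\w,\lambda)&=\min_{\|\mathbf a\|_*\le\tau,\ \|\mathbf a'\|_*\le\tau'}\ \sigma_\X(\w-\mathbf a-\mathbf a')+\Gamma_n^i(\mathbf a,\tau,\lambda)+\Gamma_m^k(\mathbf a',\tau',\lambda).
\end{align*}
Thus \eqref{eq:prog} can be written with $O(N^2C^2P)$ variables, and its only nonlinear terms are $\sigma_\X$, $\|\cdot\|_*$ and $\gamma_q$.
\end{proposition}

\begin{remark}
Let $q=1$ and $\X=\R^P$. Then $\Phi_n^i(\w,\lambda)$ equals $\w^{\mathsf T}\hx_n-\lambda\kappa\ind{i\ne\hy_n}$ if $\|\w\|_*\le\lambda$, and is infinite otherwise. For $\rho=0$, Thm.~\ref{thm:main} therefore reduces to \cite[Thm.~1]{ibrahim}. A positive $\rho$ can lower the risk a great deal. Take $P=1$ with the absolute value as norm, and give class $c$ the two samples $\pm c$. Every linear classifier has empirical CS risk at least $1$, because the two losses in each class sum to at least $2$. For $\rho=1$, the point $\M=\mathbf 0$, $\s=\mathbf 0$, $\lambda=2/\min\{1,\kappa\}$ is feasible, so the optimal worst-case risk is at most $2\varepsilon/\min\{1,\kappa\}$.
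\end{remark}

\textbf{Kernel WDR-MSVM:} The same program gives the exact value for corrections drawn from the RKHS of a universal kernel, such as the Gaussian kernel. In contrast to \cite[Thm.~2]{ibrahim}, the ambiguity set stays in the input space.

\begin{proposition}\label{prop:kernel}
Let $\X$ be compact, and let $\mathbb H$ be an RKHS that is a dense subspace of the continuous functions on $\X$ in the uniform norm. Then $R_\rho(\M)$ is unchanged if $\g$ is restricted to $\mathcal G_\rho\cap\mathbb H^C$.
\end{proposition}

\textbf{Size of the Reformulation:} We now turn to the polyhedral case. A \emph{box} is a product of closed intervals, which may be unbounded.

\begin{definition}
An \emph{LP formulation} of $R_\rho$ is a finite system of linear equations and inequalities, in $(\M,t)$ and any auxiliary variables, whose solution set projects onto $\{(\M,t):R_\rho(\M)\le t\}$. Its \emph{size} is the number of inequalities. The coefficients may depend on the data in any way.
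\end{definition}

The program of \cite{ibrahim} gives a formulation in this sense. When the dual norm is $\ell_\infty$, its authors count $(N+2P)C^2$ inequalities \cite[App.~B]{ibrahim}.

\begin{theorem}\label{thm:size}
Let $q=1$, let $\|\cdot\|$ be the $\ell_1$-norm, and fix any $\varepsilon,\kappa>0$. In each setting below, every instance has an LP formulation whose size is at most the upper bound. Conversely, let $v\ge r\ge1$ be integers with $\binom vr\ge\max\{N,C\}$ and $P\ge4v^2+3$. Then, for each $\rho$ in the setting, there is an instance on which every LP formulation has size at least the lower bound.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
&Setting&Upper bound&Lower bound\\\hline
i.&$\rho=0$, $\X=\R^P$&$(3C+1)N+2CP$&$2^{-r}N(C-1)$\\
ii.&$\rho=0$, $\X$ a box&$O(C^2(N+P))$&$2^{-2r-1}N\lfloor C/2-1\rfloor^2$\\
iii.&$0<\rho<\infty$, $\X$ a box&$O(N^2C+C^2(N+P))$&$2^{-2r}\lfloor N^2/4\rfloor(C-2)$\\\hline
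\end{tabular}
\end{center}
The hard instance has a bounded support in (ii) and support $\R^P$ in (iii). In particular, fix $\delta\in(0,1]$, and let $N$ be large with $4\le C\le N$ and $N^\delta\le P\le N$. Then the optimal worst-case sizes are $\Theta(NC)$, $\Theta(NC^2)$ and $\Theta(N^2C)$, with constants that depend only on $\delta$.
\end{theorem}

\begin{remark}
The upper bounds also hold when $\X$ is a product of arbitrary closed subsets of $\R$, which covers mixtures of binary, integer and bounded continuous features. Rows (i) and (ii) show that using known bounds on the features can force a program that is larger by a factor of order $C$.
\end{remark}

\textbf{Other Loss Functions:} For $\rho=0$, $q=1$ and $\X=\R^P$, the argument of \cite{ibrahim} applies equally to the multinomial logistic loss, which is convex and has the same Lipschitz modulus in $\x$. For $\rho>0$ the two losses behave differently.

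\begin{assumption}\label{asm:loss}
For each $C$, the loss $L\colon\R^C\times[C]\to[0,\infty)$ is convex in the scores. It is unchanged when a constant is added to all scores, and when the scores and the label are permuted together. For every nonuniform probability vector $\mathbf p$, the zero vector does not minimize $\sum_ip_iL(\cdot,i)$.
\end{assumption}

The last condition follows from classification calibration \cite{zhang}, so the assumption holds for the logistic loss $\log\sum_je^{z_j-z_i}$. It also holds for the Weston--Watkins loss $\sum_{j\ne i}(1+z_j-z_i)_+$ \cite{ww}: if $p_c>1/C$, the unit vector $\mathbf e_c$ has risk $C(1-p_c)<C-1$. The CS loss violates it, since zero is optimal whenever $\max_cp_c\le1/2$.

\begin{theorem}\label{thm:hard}
Fix $\rho\in(0,\infty]$, and replace $\lcs$ in \eqref{eq:risk} by a loss that satisfies Asm.~\ref{asm:loss}. With $C$ part of the input, it is NP-hard to decide whether $\inf_\M R_\rho(\M)$ equals the risk $L(\mathbf 0,1)$ of the zero classifier. This holds already for $q=1$, $\X=\R^P$, the $\ell_\infty$-norm, $\varepsilon=1$, $\kappa=4$ and $N=P=3C$. For the logistic and Weston--Watkins losses, unless $\mathrm P=\mathrm{NP}$, no algorithm computes the optimal value to additive error $\eta$ in time polynomial in $1/\eta$ and the input size.
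\end{theorem}

For the CS loss, Prop.~\ref{prop:conic} turns the same instances into LPs of polynomial size.

\section{Conclusions and Future Work}
We extended the exact convex reformulation of the WDR-MSVM from linear to partially linear classifiers, and showed that the analogous problem is NP-hard for other standard multiclass losses. For the $\ell_1$ cost we found the optimal LP size in three settings, which improves the original program by a factor of order $C$. The lower bounds concern LPs that represent the worst-case risk for every $\M$. They do not exclude smaller conic or approximate formulations, and they need not be tight in very low dimension. Those questions remain open. Our results are theoretical, and the choice of $\rho$ on real data is also left for future study.

\begin{thebibliography}{99}
\bibitem{esfahani} P. Mohajerin Esfahani and D. Kuhn, ``Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations,'' \emph{Math. Program.}, vol.~171, 2018.
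\bibitem{blanchet} J. Blanchet and K. Murthy, ``Quantifying distributional model risk via optimal transport,'' \emph{Math. Oper. Res.}, vol.~44, 2019.
\bibitem{gao} R. Gao and A. Kleywegt, ``Distributionally robust stochastic optimization with Wasserstein distance,'' \emph{Math. Oper. Res.}, vol.~48, 2023.
\bibitem{ibrahim} M. Ibrahim, H. Rozas, and N. Gebraeel, ``Wasserstein distributionally robust multiclass support vector machine,'' arXiv:2409.08409, 2024.
\bibitem{cs} K. Crammer and Y. Singer, ``On the algorithmic implementation of multiclass kernel-based vector machines,'' \emph{J. Mach. Learn. Res.}, vol.~2, 2001.
\bibitem{logistic} S. Shafieezadeh-Abadeh, P. Mohajerin Esfahani, and D. Kuhn, ``Distributionally robust logistic regression,'' in \emph{NeurIPS}, 2015.
\bibitem{regularization} S. Shafieezadeh-Abadeh, D. Kuhn, and P. Mohajerin Esfahani, ``Regularization via mass transportation,'' \emph{J. Mach. Learn. Res.}, vol.~20, 2019.
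\bibitem{belbasi} R. Belbasi, A. Selvi, and W. Wiesemann, ``It's all in the mix: Wasserstein classification and regression with mixed features,'' arXiv:2312.12230, 2023.
\bibitem{hernandez} A. P. Hernandez, M. Ibrahim, and N. Gebraeel, ``Private and distributionally robust federated multiclass classification,'' arXiv:2610.13631, 2026.
\bibitem{kuhn} D. Kuhn, P. Mohajerin Esfahani, V. A. Nguyen, and S. Shafieezadeh-Abadeh, ``Wasserstein distributionally robust optimization: Theory and applications in machine learning,'' arXiv:1908.08729, 2019.
\bibitem{zhu} S. Zhu, L. Xie, M. Zhang, R. Gao, and Y. Xie, ``Distributionally robust weighted $k$-nearest neighbors,'' arXiv:2006.04004, 2020.
\bibitem{mot} N. Garc\'ia Trillos, M. Jacobs, and J. Kim, ``The multimarginal optimal transport formulation of adversarial multiclass classification,'' arXiv:2204.12676, 2022.
\bibitem{generalloss} C. A. Garc\'ia Trillos and N. Garc\'ia Trillos, ``Lower bounds on adversarial robustness for multiclass classification with general loss functions,'' arXiv:2510.01969, 2025.
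\bibitem{truncation} N. Garc\'ia Trillos, M. Jacobs, J. Kim, and M. Werenski, ``An optimal transport approach for computing adversarial training lower bounds in multiclass classification,'' arXiv:2401.09191, 2024.
\bibitem{nowak} A. Nowak-Vila, A. Rudi, and F. Bach, ``On the consistency of max-margin losses,'' arXiv:2105.15069, 2021.
\bibitem{yannakakis} M. Yannakakis, ``Expressing combinatorial optimization problems by linear programs,'' \emph{J. Comput. Syst. Sci.}, vol.~43, 1991.
\bibitem{fiorini} S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf, ``Exponential lower bounds for polytopes in combinatorial optimization,'' \emph{J. ACM}, vol.~62, 2015.
\bibitem{kaibel} V. Kaibel and S. Weltge, ``A short proof that the extension complexity of the correlation polytope grows exponentially,'' \emph{Discrete Comput. Geom.}, vol.~53, 2015.
\bibitem{altschuler} J. M. Altschuler and E. Boix-Adser\`a, ``Wasserstein barycenters are NP-hard to compute,'' \emph{SIAM J. Math. Data Sci.}, vol.~4, 2022.
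\bibitem{zhang} T. Zhang, ``Statistical analysis of some multi-category large margin classification methods,'' \emph{J. Mach. Learn. Res.}, vol.~5, 2004.
\bibitem{ww} J. Weston and C. Watkins, ``Support vector machines for multi-class pattern recognition,'' in \emph{ESANN}, 1999.
\bibitem{rockafellar} R. T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{garey} M. R. Garey, D. S. Johnson, and L. Stockmeyer, ``Some simplified NP-complete graph problems,'' \emph{Theor. Comput. Sci.}, vol.~1, 1976.
\end{thebibliography}

\newpage
\section{Appendix A: Proofs of Theoretical Results}

\subsection{Proof of Lemma \ref{lem:loss}}
\begin{proof}
The bounds $\lcs(\f,i)\le u_i$ are equivalent to (i) together with
\begin{equation}\label{eq:diff}
u_i\ge1+f_k-f_i\qquad\forall i\ne k .
\end{equation}

\emph{Necessity.} The bound on $\osc(\f-\z)$ gives $f_j-f_i\ge z_j-z_i-\rho$, so \eqref{eq:diff} implies (iii). Adding \eqref{eq:diff} for the pairs $(i,k)$ and $(k,i)$ gives (ii). Adding it for $(i,k)$ and $(k,j)$ gives $u_i+u_k\ge2+f_j-f_i$, and hence (iv).

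\emph{Sufficiency.} The inequalities \eqref{eq:diff} are difference constraints, and \eqref{eq:F} amounts to two rounds of the Bellman--Ford iteration started at $\z$. We show that two rounds are enough. Put $b_i=1-u_i$ and $\f=F(\z,\mathbf u)$. By (iii) and (iv), $z_i\le f_i\le z_i+\rho$, so $\osc(\f-\z)\le\rho$. By (ii), any two entries of $\mathbf b$ with distinct indices have a nonpositive sum. Adding three such inequalities shows that the same holds for any three.

Fix $k\ne i$. We must show that $f_k+b_i\le f_i$, and we distinguish cases by the term that attains $f_k$.
\begin{enumerate}
\item $f_k=z_k$. Then $f_k+b_i$ is one of the terms defining $f_i$.
\item $f_k=z_j+b_k$ with $j\ne k$. If $j\ne i$, then $z_j+b_k+b_i$ is one of the terms defining $f_i$. If $j=i$, it is at most $z_i\le f_i$.
\item $f_k=z_j+b_l+b_k$ with $j,l,k$ distinct. If $j\ne i$, then $b_l+b_k\le0$ gives $f_k+b_i\le z_j+b_i\le f_i$. If $j=i$, then $i,l,k$ are distinct, so $f_k+b_i=z_i+b_l+b_k+b_i\le z_i\le f_i$.\qedhere
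\end{enumerate}
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Fix $\M$. For $\lambda\ge0$ and $\s\in\R^N$, define $\mathbf u(\x)$ as in \eqref{eq:classifier}. By \eqref{eq:duality}, the worst-case risk of a continuous score function $\f$ is the infimum of $\lambda\varepsilon^q+\frac1N\sum_ns_n$ over all $(\lambda,\s)$ with $\lambda\ge0$ and
\begin{equation}\label{eq:budget}
\lcs(\f(\x),i)\le u_i(\x)\qquad\forall(\x,i)\in\Xi .
\end{equation}
Exchanging the two infima, $R_\rho(\M)$ is the infimum of this objective over those $(\lambda,\s)$ for which \eqref{eq:budget} has a solution $\f(\x)=\M\x+\g(\x)$ with $\g\in\mathcal G_\rho$.

If such a solution exists, then the conditions of Lemma~\ref{lem:loss} hold for $(\M\x,\mathbf u(\x))$ at every $\x\in\X$. Conversely, if they hold at every $\x$, then \eqref{eq:classifier} is such a solution, because $F$ and $\mathbf u$ are continuous.

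It remains to identify these conditions with the constraints of \eqref{eq:prog}. Since $c_n\ge0$ and $c_n(\hx_n,\hy_n)=0$, condition (i) of the lemma holds everywhere exactly when $\s\ge\mathbf 0$. Condition (iii) holds everywhere exactly when
\[
s_n\ge1-\rho+\w_{ij}^{\mathsf T}\x-\lambda c_n(\x,i)
\]
for all $n$, $\x$ and $i\ne j$, which is \eqref{eq:c}. Finally,
\[
u_i(\x)+u_k(\x)=\min_{n,m\in[N]}\{s_n+s_m+\lambda c_n(\x,i)+\lambda c_m(\x,k)\},
\]
so conditions (ii) and (iv) hold everywhere exactly when \eqref{eq:b} and \eqref{eq:d} hold, respectively. This proves the equality of values for each $\M$, as well as part (ii) of the theorem.

The loss of $\M\x$ grows at most linearly, so $R_\rho(\M)$ is finite and the feasible set in $(\lambda,\s)$ is nonempty. That set is closed and lies in the nonnegative orthant, where the objective has bounded sublevel sets because $\varepsilon>0$. Hence the minimum is attained, which proves part (i).

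If $\rho=0$, then \eqref{eq:a} and \eqref{eq:c} say that $\f(\x)=\M\x$ satisfies \eqref{eq:budget}. The necessity half of Lemma~\ref{lem:loss} then yields \eqref{eq:b} and \eqref{eq:d}, which proves part (iii).
\end{proof}

\subsection{Proof of Proposition \ref{prop:conic}}
\begin{proof}
In the definition of $D_{nm}$, it is optimal to change no label if $\hy_n\ne\hy_m$, and exactly one label otherwise. The distances from $\x$ to the two samples sum to at least $\delta_{nm}$. Every split $(t,\delta_{nm}-t)$ is realized on the segment between the samples, which lies in $\X$. Monotonicity of the cost gives the first formula.

Let $\kappa'=\kappa\ind{i\ne\hy_n}$. The convex conjugate of $\lambda c_n(\cdot,i)$ on $\R^P$, evaluated at $\mathbf a$, is
\begin{align*}
\mathbf a^{\mathsf T}\hx_n+\sup_{t\ge\kappa'}\{\|\mathbf a\|_*(t-\kappa')-\lambda t^q\}
&=\mathbf a^{\mathsf T}\hx_n+\min_{\nu\ge0}\sup_{t\ge0}\{(\|\mathbf a\|_*+\nu)(t-\kappa')-\lambda t^q\}\\
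&=\min_{\tau\ge\|\mathbf a\|_*}\Gamma_n^i(\mathbf a,\tau,\lambda).
\end{align*}
The first equality is Lagrangian duality for the constraint $t\ge\kappa'$, which is strictly feasible. Each $\Phi(\cdot,\lambda)$ is the conjugate of the sum of the indicator function of $\X$ and one or two of these costs. When the domains of proper convex functions have a common relative interior point, the conjugate of their sum is the infimal convolution of their conjugates, and the infimum is attained \cite[Thm.~16.4]{rockafellar}. The costs are finite everywhere, so this applies and gives both formulas. Each of the $O(N^2C^2)$ constraints receives at most $2P+2$ auxiliary variables.
\end{proof}

\subsection{Proof of Proposition \ref{prop:kernel}}
\begin{proof}
For $\rho=0$, take $\g=\mathbf 0$. In general, changing every score by at most $\eta$ changes the loss, and hence the worst-case risk, by at most $2\eta$. It is therefore enough to show that $\mathcal G_\rho\cap\mathbb H^C$ is uniformly dense in $\mathcal G_\rho$ for $\rho>0$. For $\rho=\infty$ this is the hypothesis. For finite $\rho$, let $\g\in\mathcal G_\rho$ and $\eta\in(0,1)$, and approximate each coordinate of $(1-\eta)\g$ within $\eta\rho/2$ by an element of $\mathbb H$. The approximant lies in $\mathcal G_\rho$. It converges uniformly to $\g$ as $\eta\to0$, since $\g$ is bounded on the compact set $\X$.
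\end{proof}

\subsection{Proof of Theorem \ref{thm:size}: Upper Bounds}
\begin{proof}
Let $\underline x_p$ and $\overline x_p$ be the endpoints of the $p$th side of the box. For $q=1$ we have $D_{nm}=\|\hx_n-\hx_m\|_1+\kappa\ind{\hy_n=\hy_m}$ and
\[
\Phi_n^i=\phi_n-\lambda\kappa\ind{i\ne\hy_n},\qquad
\Phi_{nm}^{ik}=\phi_{nm}-\lambda\kappa\big(\ind{i\ne\hy_n}+\ind{k\ne\hy_m}\big),
\]
where $\phi_n$ and $\phi_{nm}$ are the same suprema without label costs. These separate over the coordinates. In each coordinate the objective is concave and piecewise linear, with breakpoints at the sample values. Therefore
\begin{align}
\phi_n(\w,\lambda)&=\w^{\mathsf T}\hx_n+\sum_{p}\Big[(\overline x_p-\widehat x_{np})(w_p-\lambda)_++(\widehat x_{np}-\underline x_p)(-w_p-\lambda)_+\Big],\label{eq:phi1}\\
\phi_{nm}(\w,\lambda)&=\tfrac12\w^{\mathsf T}(\hx_n+\hx_m)+\sum_p\big(\tfrac12|w_p|-\lambda\big)|\widehat x_{np}-\widehat x_{mp}|\notag\\
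&\quad+\sum_p\Big[(\overline x_p-\widehat x_{np}\vee\widehat x_{mp})(w_p-2\lambda)_++(\widehat x_{np}\wedge\widehat x_{mp}-\underline x_p)(-w_p-2\lambda)_+\Big].\label{eq:phi2}
\end{align}
Here $\vee$ and $\wedge$ denote maximum and minimum, and $\infty\cdot0=0$. Finite suprema are attained at sample values or endpoints, so the formulas also hold for a product of closed subsets of $\R$.

\emph{Setting (i).} Only \eqref{eq:a} and \eqref{eq:c} are needed. By \eqref{eq:phi1}, they require $\|\w_{ij}\|_\infty\le\lambda$ for all $i,j$. As observed in \cite[Thm.~3]{ibrahim}, this can be written with new variables $\nu_p$ as the $2CP$ inequalities $\nu_p\le\M_{cp}\le\nu_p+\lambda$. These also imply $\lambda\ge0$. With $\z_n=\M\hx_n$, the remaining constraints are $s_n\ge0$ and
\[
1+z_{nj}-z_{ni}-\lambda\kappa\ind{i\ne\hy_n}\le s_n\qquad\forall i\ne j.
\]
The constraints with $i=\hy_n$ remain valid if $\lambda\kappa$ is subtracted on the left. Also, $\max_{i\ne j}(z_{nj}-z_{ni})=\osc(\z_n)$. Hence, with new variables $\underline z_n,\overline z_n$, an equivalent system is
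\[
s_n\ge0,\qquad 1+z_{nj}-z_{n\hy_n}\le s_n\ \ (j\ne\hy_n),\qquad
\underline z_n\le z_{nc}\le\overline z_n\ \ (c\in[C]),\qquad 1+\overline z_n-\underline z_n-\lambda\kappa\le s_n .
\]
This is $3C+1$ inequalities per sample. We set $t$ equal to the objective. Since $\s$ can be increased freely, the projection is the epigraph.

\emph{Setting (ii).} For every $i,j,p$, introduce a variable that bounds $((\w_{ij})_p-\lambda)_+$ from above, and share it among all samples. Since $\w_{ji}=-\w_{ij}$, these variables cover both positive parts in \eqref{eq:phi1}. The coefficients of the positive parts are nonnegative, so the substitution is exact. A variable with an infinite coefficient is set to zero. This uses $O(C^2P)$ inequalities, and each of the $O(NC^2)$ constraints \eqref{eq:c} becomes a single linear inequality.

\emph{Setting (iii).} Introduce shared upper bounds for $|(\w_{ij})_p|$ and $((\w_{ij})_p-2\lambda)_+$ as well. By \eqref{eq:phi2}, each constraint \eqref{eq:d} also becomes a single linear inequality. We claim that most of them are redundant. Suppose that $\hy_n,\hy_m\notin\{i,j\}$. With the best choice of $k$, the constraint for $(n,m,i,j)$ is
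\[
2-\rho+\phi_{nm}(\w_{ij},\lambda)-\lambda\kappa\le s_n+s_m .
\]
The constraints for $(n,n,i,j)$ and $(m,m,i,j)$ have the same form. The function maximized in $\phi_{nm}$ is the average of those maximized in $\phi_{nn}$ and $\phi_{mm}$, so $\phi_{nm}\le(\phi_{nn}+\phi_{mm})/2$. Those two constraints thus imply the displayed one. We need only keep the $O(NC^2)$ constraints with $n=m$ and the $O(N^2C)$ constraints in which $\{i,j\}$ meets $\{\hy_n,\hy_m\}$. The constraints \eqref{eq:b} add $N^2$ more.
\end{proof}

\subsection{Proof of Theorem \ref{thm:size}: Lower Bounds}
We first adapt the argument of Kaibel and Weltge \cite{kaibel} to a family of small sets.

\begin{lemma}\label{lem:cover}
Let $\mathcal K$ be the projection of a polyhedron described by linear equations and $U$ linear inequalities. Let $\mathcal S$ be a family of $k$-element subsets of a finite set $V$, with $k\ge1$. Suppose there are $\eta>0$, points $\omega_B\in\mathcal K$ for $B\subseteq V$, and affine functions $L_S$ for $S\in\mathcal S$ that are nonnegative on $\mathcal K$, such that
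\[
L_S(\omega_B)=\eta\,(|S\cap B|-1)^2 .
\]
Then $U\ge2^{-k}|\mathcal S|$.
\end{lemma}

\begin{proof}
Call a set $\mathcal R$ of pairs $(S,B)$ of disjoint subsets of $V$ \emph{valid} if $|S\cap B'|\ne1$ for all $(S,B),(S',B')\in\mathcal R$. It is shown in \cite{kaibel} that a valid set has at most $2^{|V|}$ elements. We recall the induction, whose base case $V=\emptyset$ is trivial. Fix $e\in V$. Let $\mathcal R_1$ consist of the pairs in $\mathcal R$ that have $e\notin B$ and either $e\in S$ or $(S\cup\{e\},B)\notin\mathcal R$. Define $\mathcal R_2$ with the roles of $S$ and $B$ exchanged. The pairs $(S\cup\{e\},B)$ and $(S,B\cup\{e\})$ cannot both lie in $\mathcal R$, so $\mathcal R=\mathcal R_1\cup\mathcal R_2$. Deleting $e$ maps each of $\mathcal R_1,\mathcal R_2$ injectively to a valid set on $V\setminus\{e\}$, which completes the induction.

Let $h_1,\dots,h_U$ be the slacks of the $U$ inequalities, and choose a preimage $\widetilde\omega_B$ of each $\omega_B$. By Farkas' lemma, $L_S=\mu_{S0}+\sum_{l=1}^U\mu_{Sl}h_l$ on the polyhedron, with all $\mu_{Sl}\ge0$. Taking $B$ with $|S\cap B|=1$ shows that $\mu_{S0}=0$. For each $l$, the disjoint pairs $(S,B)$ with $S\in\mathcal S$, $\mu_{Sl}>0$ and $h_l(\widetilde\omega_B)>0$ form a valid set. These $U$ sets cover all $|\mathcal S|\,2^{|V|-k}$ disjoint pairs with $S\in\mathcal S$, because $L_S(\omega_B)>0$ on such pairs. Hence $U\,2^{|V|}\ge|\mathcal S|\,2^{|V|-k}$.
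\end{proof}

\begin{proof}[Proof of the lower bounds]
Multiplying the features, the support, $\varepsilon$ and $\kappa$ by a common positive factor only rescales the argument of $R_\rho$. It is therefore enough to give constructions that work for every $\varepsilon>0$ and every $\kappa$ above a threshold that does not depend on $\varepsilon$.

We call $\M_{cp}$ the \emph{weight} of class $c$ on feature $p$. Unspecified weights are zero, and unused features are zero at every sample. In each setting we construct feasible points $(\M^B,\lambda,\s)$ of \eqref{eq:prog} with
\[
\lambda=1,\qquad\s=\mathbf 0,
\]
indexed by the subsets $B$ of a set $V$. We call these the \emph{test points}. Feature $1$ is always zero at every sample, and its only nonzero weight is $\M^B_{21}=1$.

\medskip
\emph{Passing to the epigraph.} Suppose that some linear inequalities, valid for \eqref{eq:prog}, have the following three properties:
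\begin{enumerate}[(a)]
\item They are tight at all test points.
\item The objective equals an affine function $A(\M)$ plus a combination of their slacks with positive coefficients.
\item When all of them are tight, $(\lambda,\s)$ is a fixed affine function of $\M$.
\end{enumerate}
Adding the equation $t=A(\M)$ to an LP formulation of $R_\rho$ gives a description, of the same size, of $\mathcal K=\{\M:R_\rho(\M)\le A(\M)\}$. By (a) and (b), each $\M^B$ lies in $\mathcal K$. By (b) and Thm.~\ref{thm:main}(i), every $\M\in\mathcal K$ extends to a feasible point at which all these inequalities are tight. By (c), any valid linear inequality in $(\M,\lambda,\s)$ then becomes an affine function of $\M$ that is nonnegative on $\mathcal K$, with the same slack at the test points. We may thus apply Lemma~\ref{lem:cover} to valid linear inequalities of \eqref{eq:prog}.

When $\X=\R^P$, the inequalities $s_n\ge0$ and $\lambda\ge\M_{21}-\M_{11}$ have properties (a)--(c), with $A(\M)=\varepsilon(\M_{21}-\M_{11})$. This covers settings (i) and (iii).

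\medskip
\emph{Common notation.} Let $V_0,V_1$ be disjoint sets of size $v$, also disjoint from $[C]$. Choose distinct $r$-subsets $S_1,S_2,\dots$ of $V_0$ and distinct $r$-subsets $T_1,T_2,\dots$ of $V_1$, with $\max\{N,C\}$ of each. Let $\chi_n\in\{0,1\}^{V_0}$ be the indicator vector of $S_n$.

In settings (i) and (ii), every sample has label $1$, and sample $n$ has the $1+v^2$ features $G\cdot(1,\chi_n\chi_n^{\mathsf T})$. Any polynomial of degree at most two in $\chi_n$ is a linear function of these features, with weights proportional to $1/G$. We use only finitely many polynomials, so we can take $G$ large enough that all these weights lie in $[-1/2,1/2]$. We specify these weights by giving the scores $z_{nc}=(\M^B\hx_n)_c$.

\medskip
\emph{Setting (i).} Let $V=V_0\times\{2,\dots,C\}$, and let $\mathcal S$ consist of the sets $S_n\times\{c\}$ for $n\in[N]$ and $c\ge2$. Put
\[
z_{n1}=0,\qquad z_{nc}=-1-\big(|(S_n\times\{c\})\cap B|-1\big)^2\quad(c\ge2).
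\]
All weight differences are at most $\lambda=1$. Since $\osc(\z_n)\le1+r^2$, the constraints \eqref{eq:c} with $i\ne1$ hold once $\kappa\ge2+r^2$. The constraint with $i=1$ and $j=c$ gives the linear inequality $1+z_{nc}-z_{n1}\le s_n$, whose slack is $(|(S_n\times\{c\})\cap B|-1)^2\ge0$. The test points are therefore feasible, and Lemma~\ref{lem:cover} gives the bound $2^{-r}N(C-1)$.

\medskip
\emph{Setting (ii).} We may assume $C\ge4$. Choose disjoint $I,J\subseteq\{3,\dots,C\}$, each of size $\lfloor C/2-1\rfloor$. Let $V=V_0\cup V_1\cup J$, and let $\mathcal S$ consist of the sets $S_n\cup T_i\cup\{j\}$ for $n\in[N]$, $i\in I$ and $j\in J$. Given $B$, put
\[
a_n=|S_n\cap B|,\qquad b_i=|T_i\cap B|,\qquad\beta_j=\ind{j\in B}.
\]
Choose the scores
\[
z_{ni}=(a_n+b_i-1)^2\quad(i\in I),\qquad z_{nj}=-2r-\beta_j(2a_n-1)\quad(j\in J).
\]
Let $K$ bound their absolute values over all $n$ and $B$. Set $z_{n1}=K+1$ and $z_{n2}=K$, and give any remaining class the score $0$. Assume $\kappa\ge2K+2$.

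Feature $1$ has range $[0,2\varepsilon]$, the polynomial features have range $[0,G]$, and unused features have range $[0,1]$. We add $1+v$ further features, all zero at every sample:
\begin{itemize}
\item One feature has range $[0,\kappa-1]$. Its weight is $-1$ for classes in $I$ and $1$ for classes in $J$.
\item For each $e\in V_1$ there is a feature with range $[0,4]$. Its weight is $-\frac12\ind{e\in T_i}$ for $i\in I$, and $1-\frac12\beta_j\ind{e\in B}$ for $j\in J$.
\end{itemize}
In total we have used $v^2+v+3\le P$ features.

We now evaluate \eqref{eq:phi1}. Only the added features can have weight differences above $1$, and they can only be increased from their sample values. If $(i,j)\notin I\times J$, every entry of $\w_{ij}$ is at most $1$. In that case
\[
\phi_n(\w_{ij},1)=z_{nj}-z_{ni}\le2K+1\le\kappa-1,
\]
and this quantity is at most $-1$ when $i=1$. So \eqref{eq:c} holds for these pairs.

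If $(i,j)\in I\times J$, the supremum is attained by moving the first added feature to $\kappa-1$ and the features $e\in T_i$ to $4$. This point does not depend on $B$. Evaluating \eqref{eq:c} at it therefore gives one valid linear inequality, which has the same slack as \eqref{eq:c} at every test point. We have
\[
\phi_n(\w_{ij},1)=z_{nj}-z_{ni}+(\kappa-1)+(2r-2b_i\beta_j),
\]
so that slack is
\[
\kappa-1-\phi_n(\w_{ij},1)=(a_n+b_i-1)^2+\beta_j(2a_n+2b_i-1)=(a_n+b_i+\beta_j-1)^2 .
\]
Hence the test points are feasible, and the slacks have the form required by Lemma~\ref{lem:cover} with $k=2r+1$.

It remains to supply properties (a)--(c). We use $s_n\ge0$ together with
\[
s_n\ge1+\w_{12}^{\mathsf T}\hx_n+2\varepsilon(\M_{21}-\M_{11}-\lambda)\qquad\forall n\in[N],
\]
which follows from \eqref{eq:c} by moving feature $1$ to $2\varepsilon$. All $2N$ inequalities are tight at the test points. The average of their slacks is the objective minus an affine function of $\M$. When they are all tight, $\s=\mathbf 0$ and $\lambda$ is affine in $\M$. Lemma~\ref{lem:cover} now gives the bound $2^{-2r-1}N|I||J|$.

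\medskip
\emph{Setting (iii).} Take $\lfloor N/2\rfloor$ \emph{left} samples with label $1$ and $\lceil N/2\rceil$ \emph{right} samples with label $2$. Put $W=V_0\cup V_1$ and $V=W\times\{3,\dots,C\}$. Let $\mathcal S$ consist of the sets $(S_n\cup T_m)\times\{j\}$ with $n$ left, $m$ right and $j\ge3$. For $B\subseteq V$, write $B_j=\{e\in W:(e,j)\in B\}$.

Feature $2$ equals a large constant $G$ at all samples, and supplies intercepts with weights in $[-1/2,1/2]$. Feature $3$ equals $0$ on the left and $3$ on the right. There are $4v^2$ further features indexed by $W\times W$, which take values in $\{0,\eta\}$ for a small $\eta\in(0,1]$. A left sample $n$ has the value $\eta$ exactly on $(S_n\cup V_1)^2$, and a right sample $m$ has it exactly on $(V_0\cup T_m)^2$. These two sets intersect in $(S_n\cup T_m)^2$. Thus, for $n$ left and $m$ right,
\[
\|\hx_n-\hx_m\|_1=3+\eta\Delta,\qquad\Delta\coloneqq2(v+r)^2-8r^2 .
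\]

Let $\theta=\min\{\rho,1\}/3$ and $\mu=1-\theta/3$. Choose the weights on features $2$ and $3$ so that, when $x_2=G$, they contribute the scores
\[
0\ \ (\text{class }1),\qquad-1+2\theta+\mu x_3\ \ (\text{class }2),\qquad\rho-2+\theta+\mu x_3+\eta(\Delta+2r-1)\ \ (\text{classes }j\ge3).
\]
On the feature $(e,e')$, class $j\ge3$ has weight $-\ind{e,e'\in B_j}$ if $e\ne e'$, and weight $-\ind{e\notin B_j}$ if $e=e'$. All weight differences are at most $\lambda=1$. Hence all values $\phi_n$ and $\phi_{nm}$ at the test points are finite, and they are continuous in $\eta$.

Consider first \eqref{eq:d} with $n$ left, $m$ right, $i=1$, $k=2$ and $j\ge3$. The vector $\w_{1j}$ is positive on feature $3$ and nonpositive on the features in $W\times W$. The supremum is therefore attained at the point with $x_1=0$, $x_2=G$, $x_3=3$, and with every other coordinate equal to the smaller of the two sample values. This point does not depend on $B$, so it defines one valid linear inequality with the same slack as \eqref{eq:d} at every test point. Let $h=|(S_n\cup T_m)\cap B_j|$. The features in $W\times W$ contribute
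\[
-\eta\,[\,h(h-1)+(2r-h)\,]=-\eta\,[\,(h-1)^2+2r-1\,]
\]
to $\w_{1j}^{\mathsf T}\x$. Since $3\mu=3-\theta$, the left side of \eqref{eq:d} equals
\[
2-\rho+\big[\rho+1+\eta(\Delta+2r-1)\big]-\eta\big[(h-1)^2+2r-1\big]-(3+\eta\Delta)=-\eta(h-1)^2 .
\]
The constraint holds, and its slack has the required form.

Next consider the other constraints that carry no label cost. At $\eta=0$ their left sides are as follows:
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{ll}
\hline
Constraint&Left side\\\hline
\eqref{eq:b}, one left and one right sample&$-1$\\
\eqref{eq:c}, $n$ left, $i=1$, $j=2$&$2\theta-\rho$\\
\eqref{eq:c}, $n$ left, $i=1$, $j\ge3$&$\theta-1$\\
\eqref{eq:c}, $n$ right, $i=2$, $j=1$&$-1-\rho-\theta$\\
\eqref{eq:c}, $n$ right, $i=2$, $j\ge3$&$-\theta$\\
\eqref{eq:d}, $n$ right, $m$ left, $i=2$, $k=1$, $j\ge3$&$-2-\theta$\\\hline
\end{tabular}
\end{center}
All are negative. As there are finitely many $B$, they stay negative for all $B$ when $\eta>0$ is small enough. Every remaining constraint in \eqref{eq:b}--\eqref{eq:d} contains a term $-\kappa$ or $-2\kappa$, so it holds for large $\kappa$. The test points are feasible, and Lemma~\ref{lem:cover} with $k=2r$ gives the bound $2^{-2r}\lfloor N^2/4\rfloor(C-2)$.

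\medskip
\emph{The asymptotic statement.} Take $r=\lfloor2/\delta\rfloor+1$ and $v=\lfloor\sqrt{P-3}/2\rfloor$. If $P\ge N^\delta$, then $\binom vr=\Omega_\delta(N^{\delta r/2})$, and $\delta r/2>1$. Hence $\binom vr\ge N\ge C$ for large $N$. For $4\le C\le N$ and $P\le N$, the two bounds in each row then agree up to a factor that depends only on $\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}
\begin{proof}
Write $L_0=L(\mathbf 0,1)$. By symmetry, the zero classifier has risk $L_0$ under every distribution. The function $\z\mapsto\frac1C\sum_iL(\z,i)$ is convex and invariant under permutations. The average of all permutations of $\z$ is a constant vector, so
\begin{equation}\label{eq:uniform}
\frac1C\sum_{i=1}^CL(\z,i)\ge L_0\qquad\forall\z\in\R^C .
\end{equation}

We reduce from graph 3-colorability, which is NP-complete \cite{garey}. Given a graph on the vertex set $[C]$ with $C\ge4$, create one sample $n=(i,a)$ with label $i$ for each vertex $i$ and each color $a\in\mathbb Z_3$. Set $\delta_{nn}=0$. For distinct $n=(i,a)$ and $m=(j,b)$, set $\delta_{nm}=4$ if $ij$ is an edge and $a=b$, and $\delta_{nm}=2$ otherwise. This is a metric, so its Fr\'echet embedding $\hx_n=(\delta_{nm})_m\in\R^{3C}$ satisfies $\|\hx_n-\hx_m\|_\infty=\delta_{nm}$.

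\medskip
\emph{Suppose that the graph has a proper coloring $(a_i)$.} The three sets $K_t=\{(i,a_i+t):i\in[C]\}$, $t\in\mathbb Z_3$, partition the samples. Let $\x^t$ have coordinate $1$ at the indices in $K_t$ and coordinate $3$ elsewhere. For $n\in K_t$, we have $\delta_{nm}\in\{0,2\}$ if $m\in K_t$, and $\delta_{nm}\in\{2,4\}$ otherwise. Thus $\|\x^t-\hx_n\|_\infty=1$. Moving the samples of each $K_t$ to $\x^t$ gives a distribution in the ambiguity set whose label is uniform and independent of the features. By \eqref{eq:uniform}, every score function has risk at least $L_0$ under it. The optimal value is therefore $L_0$.

\medskip
\emph{Suppose that the graph is not 3-colorable.} Define
\[
r_i(\x)=\min\Big\{4,\ \min_{a\in\mathbb Z_3}\|\x-\hx_{(i,a)}\|_\infty\Big\}.
\]
The triangle inequality gives $r_i+r_j\ge2$ for $i\ne j$. For a fixed $\x$, color each vertex $i$ with a minimizing $a$. Some edge $ij$ is monochromatic, and for it $r_i+r_j\ge4$. Averaging the pairwise inequalities over the other $C-2\ge2$ vertices shows that their values sum to at least $C-2$. Hence $\sum_i(4-r_i(\x))\le3C-2$.

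Give class $i$ the mass $(4-r_i(\x))/(3C-2)$, and share the remaining mass equally among the classes. This defines a probability vector $\boldsymbol\pi(\x)$ that is continuous in $\x$. Since $\kappa=4$, we have $r_y(\x)\le c_n(\x,y)$ for every $n$. Every $\mathbb Q$ in the ambiguity set therefore satisfies $\mathbb E^{\mathbb Q}[r_y(\x)]\le1$, and so
\begin{equation}\label{eq:accuracy}
\mathbb E^{\mathbb Q}[\pi_y(\x)]\ge p\coloneqq\frac3{3C-2}=\frac1C+\tau,\qquad\tau\coloneqq\frac2{C(3C-2)} .
\end{equation}

Apply Asm.~\ref{asm:loss} to the label distribution with mass $p$ on class $1$ and equal masses on the other classes. Some score vector has risk below $L_0$. Averaging it over the permutations that fix class $1$, and then subtracting a constant, we may take it to be $\theta\mathbf e_1$. By convexity, shrinking it toward zero keeps the risk below $L_0$, so we may also assume $|\theta|\le\rho$. With $\alpha=L(\theta\mathbf e_1,1)$ and $\beta=L(\theta\mathbf e_1,2)$, we get
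\[
p\alpha+(1-p)\beta<L_0\le\tfrac1C\alpha+\big(1-\tfrac1C\big)\beta,
\]
where the second inequality is \eqref{eq:uniform}. Since $p>1/C$, it follows that $\alpha<\beta$.

Now take $\M=\mathbf 0$ and $\g(\x)=\theta\boldsymbol\pi(\x)$, which lies in $\mathcal G_\rho$. Convexity and symmetry give $L(\g(\x),y)\le\pi_y(\x)\alpha+(1-\pi_y(\x))\beta$. By \eqref{eq:accuracy} and $\alpha<\beta$, the worst-case risk is at most $p\alpha+(1-p)\beta<L_0$. Thus the optimal value equals $L_0$ exactly when the graph is 3-colorable.

\medskip
\emph{Size of the gap.} For the Weston--Watkins loss, take $\theta=\min\{\rho,1\}$. Then $\alpha=(C-1)(1-\theta)$ and $\beta=C-1+\theta$, so $p\alpha+(1-p)\beta=L_0-C\theta\tau$. For the logistic loss, the function $\theta\mapsto\log(e^\theta+C-1)$ has derivative $1/C$ at zero and second derivative at most $1/4$. Taking $\theta=\min\{\rho,4\tau\}$ gives
\[
p\alpha+(1-p)\beta=\log(e^\theta+C-1)-p\theta\le L_0-\theta\tau+\theta^2/8\le L_0-\theta\tau/2 .
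\]
For fixed $\rho$, both gaps are at least inverse polynomial in $C$. Computing the optimal value to within a third of the gap would decide 3-colorability, which proves the last claim.
\end{proof}

\end{document}
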